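# Deep State-space Models Approximate Nonlinear Recurrences with $\Theta(\sqrt T)$ States

Claude

*Autonomous unpublished manuscript*

## Abstract

State-space models with layer-wise nonlinearity are universal approximators, but the known constructions use a number of recurrent states at least linear in the sequence length $T$. We determine how many states are needed. For targets generated by an arbitrary continuous recurrence with $n$ hidden variables and $d$ inputs, the optimal number is $\min\{\sqrt{ndT},nT,dT\}$ up to absolute constants. Every continuous causal map is such a target for some $n$. For $n=1$ and fixed $d$, the optimum is $\sqrt{2dT}+O(1)$. For contractive targets, whose memory decays exponentially, the optimal error with $N$ states is $e^{-\Theta(N^2)}$, whereas any fixed depth gives only $e^{-\Theta(N)}$. The lower bounds place no restriction on precision, weights or the size of the position-wise nonlinearities.

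## 1 Introduction

A state-space model (SSM) alternates linear recurrences in time with nonlinearities that act on one position at a time [6]. The linearity permits parallel training. At inference, the model carries only its recurrent state from one step to the next, so the dimension of that state is its memory cost.

Wang and Xue [16] proved that such models approximate every continuous causal map on sequences of length $T$, and studied the exponential decay of their memory. Their Kolmogorov–Arnold construction has a width that grows linearly with $T$, and their Volterra construction comes without a size bound. Orvieto et al. [12] showed that, for inputs in $\mathbb R^d$, one recurrent layer with about $dT$ states suffices at every accuracy. That layer stores the entire input. These guarantees do not improve when the target is a nonlinear recurrent neural network (RNN) with a single neuron. They leave open how much memory it costs to remove the nonlinearity from the recurrence.

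We answer this question with three results.

1. **Universality with the optimal number of states.** Every continuous recurrence with $n$ hidden variables is approximated, to any accuracy, by stable diagonal SSMs with at most $\sqrt{2ndT}+2n+1$ states. We determine the optimal number up to absolute constants for all $n,d,T$, and up to an additive constant for $n=1$ and fixed $d$ (Theorem 3.4).
2. **The trade-off between depth and state size.** With $L$ layers of $m\ge n$ states each and a one-state clock, the largest length at which all these targets can be approximated is $mL(L+1)/(2d)+O(L)$ (Propositions 3.2 and 3.3).
3. **The optimal rate under exponentially decaying memory.** For contractive targets, accuracy $\epsilon$ takes $\Theta(\sqrt{\log(1/\epsilon)})$ states, uniformly in $T$. The leading constant is determined for $n=1$ (Theorem 3.6).

## 2 Background

This section fixes the model, the targets and the notion of memory. Inputs satisfy $x_t\in[0,1]^d$, and vectors carry the maximum norm. The *error* of a model is the supremum of $\|y_t-\hat y_t\|$ over all inputs and all $t\le T$. The activation $\sigma$ is any continuous function that is not a polynomial.

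### 2.1 State-space models

A layer maps a sequence $u$ to a sequence $v$ by
$$h_t=Wh_{t-1}+Uu_t+b,\qquad h_0=0,\qquad v_t=Ch_t+Du_t+c .$$
The first layer receives $x_t$, and each later layer receives $\sigma(v_t)$ from the layer below. The last layer outputs $\hat y_t=v_t$.

Only $Wh_t$ is passed to the next time step, so we say that the layer has $\operatorname{rank}W$ **states**. The **profile** $(m_1,\dots,m_L)$ of a model lists the nonzero ranks from bottom to top. We write
$$M_l=m_1+\dots+m_l,\qquad M_0=0,$$
so the model has $M_L$ states in total. The dimensions of $u$ and $v$, and the number of layers with $W=0$, are unrestricted.

Our lower bounds hold for a larger class. A **cascade** with profile $(m_1,\dots,m_L)$ has the form
$$z^l_t=A_lz^l_{t-1}+\phi_{l,t}(x_t,z^{<l}_{t-1})\in\mathbb R^{m_l},\qquad z_0=0,\qquad \hat y_t=\psi_t(x_t,z_{t-1}),\tag{1}$$
with arbitrary matrices $A_l$ and arbitrary continuous maps $\phi_{l,t},\psi_t$. Every SSM is a cascade with the same profile. Indeed, take $z_t=Wh_t\in\operatorname{range}W$. Then $h_t=z_{t-1}+Uu_t+b$, and (1) follows by induction over the layers.

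A **clock** is an additional bottom layer with $U=0$. Its state depends only on $t$. An SSM consisting of a clock followed by a given profile is therefore also a cascade with that profile. Total state counts below include the clock.

### 2.2 Universal approximation of nonlinear recurrences

Let $\mathcal R(n,d,T)$ be the class of maps
$$s_t=f_t(s_{t-1},x_t)\in\mathbb R^n,\qquad s_0=0,\qquad y_t=g_t(s_{t-1},x_t),\qquad 1\le t\le T,$$
with continuous $f_t,g_t$ and any output dimension. It contains every RNN, GRU and LSTM with $n$ hidden variables. For $n\ge d(T-1)$ it contains every continuous causal map, because $s_t$ can record the past.

Define $N^*(n,d,T)$ as the least $N$ such that each map in $\mathcal R(n,d,T)$ is approximated with arbitrarily small error by SSMs with at most $N$ states. Storing the input, as in [12], gives $N^*=O(dT)$.

### 2.3 Exponentially decaying memory

Fix $0<\rho<1$. A target is **$\rho$-contractive** if $y_t=s_t$ and each $f_t:[-1,1]^n\times[0,1]^d\to[-1,1]^n$ is continuous and $\rho$-Lipschitz in $s$. Inputs more than $k$ steps old then affect the output by at most $2\rho^k$. Put
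$$E(N)=\sup_{T<\infty}\ \sup_{\rho\text{-contractive targets}}\ \inf_{\text{SSMs with at most }N\text{ states}}\ \text{error}.$$
The classical way to approximate such a target is to keep a window of recent inputs [2, 7]. With $N$ states, this gives error $O(\rho^{N/d})$.

## 3 Main results

We first show that an SSM can emulate a simple machine with rewritable registers. A schedule for this machine gives the upper bound, and a topological argument gives the lower bound. We then turn to contractive targets.

### 3.1 SSM approximates register programs

A **register program** with profile $(m_1,\dots,m_L)$ has $m_l$ real registers on level $l$, all initially zero. At time $t$ it acts as follows.

- A set of registers, depending only on $t$, is overwritten. The others keep their contents.
- A value written on level $l$ is a continuous function of $x_t$ and of the contents, at time $t-1$, of the levels *strictly below* $l$.
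- The output is a continuous function of $x_t$ and of all contents at time $t-1$.

The functions may depend on $t$. The program is *periodic* if its schedule and functions are periodic in $t$.

**Proposition 3.1.** *Let a register program and $\epsilon>0$ be given.*

*(a) For every finite $T$ and every $\lambda\in(0,1)$, the program is approximated within $\epsilon$ by an SSM consisting of a one-state clock followed by the same profile, with $W=\lambda I$ in every recurrent layer.*

*(b) A periodic program is approximated within $\epsilon$ for $T=\infty$ by an SSM consisting of a two-state clock followed by the same profile.*

The proof is in Appendix A.2. A linear state cannot be erased on demand, but a write on a much larger scale makes its earlier contents negligible.

### 3.2 Depth and state size determine the sequence length

**Proposition 3.2.** *Suppose that $m_l\ge n$ for all $l$ and*
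$$T\le 1+\sum_{l=1}^L\left(1+\left\lfloor\frac{M_l-n}{d}\right\rfloor\right).\tag{2}$$
*Then every map in $\mathcal R(n,d,T)$ is computed exactly by a register program with profile $(m_1,\dots,m_L)$. It is therefore approximated arbitrarily well by the SSMs of Proposition 3.1(a).*

In the construction (Appendix A.3), level $l$ holds a checkpoint of the target state, and all other registers up to that level collect inputs. When they are full, level $l+1$ computes a new checkpoint, and the lower registers are reused.

**Proposition 3.3.** *Suppose that*
$$T> 1+\sum_{l=1}^L\left(1+\left\lfloor\frac{M_l}{d}\right\rfloor\right).\tag{3}$$
*Then there is a map in $\mathcal R(1,d,T)$ with outputs in $[0,1]$ on which every cascade with profile $(m_1,\dots,m_L)$ has error at least $1/2$.*

The target (Appendix A.4) repeatedly uses its state as a pointer into a table of real inputs. Each table hides the next pointer from one more layer.

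For $n=1$, the two thresholds coincide whenever no $M_l$ is divisible by $d$. For fixed $n,d$, both equal
$$\frac1d\sum_{l=1}^L(L-l+1)\,m_l+O(L).$$
Thus each state counts once for every layer at or above its own.

### 3.3 Universality of SSM with the optimal number of states

Put $\nu_n=\lfloor (n+1)^2/4\rfloor/n$. Then $\nu_1=1$ and $\nu_n\ge n/4$.

**Theorem 3.4.** *Let $n,d\ge1$ and $T\ge2$, and put $\mu=\min\{\sqrt{ndT},\,nT,\,dT\}$. Then*
$$\frac{\mu}{16}\le N^*(n,d,T)\le 5\mu .$$
*Moreover, for fixed $n$ and $d$,*
$$\sqrt{2\nu_n dT}-O(1)\le N^*(n,d,T)\le\sqrt{2ndT}+2n+1 .$$
*In particular, $N^*(1,d,T)=\sqrt{2dT}+O(1)$. The upper bounds hold with $W=\lambda I$ in every recurrent layer, for any prescribed $\lambda\in(0,1)$.*

The proof is in Appendix A.5. To obtain the dependence on $n$, it uses vector-valued tables, each of which defeats about $n/2$ further states, however these are divided among layers.

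**Remark 3.5.** Input-dependent transitions do not remove the square root. Replace $A_l$ in (1) by any continuous matrix function of $(x_t,z^{<l}_{t-1})$, possibly depending on $t$. A fixed profile that approximates all of $\mathcal R(1,d,T)$ still needs $M_L\ge\sqrt{dT}-O(d)$. This is proved at the end of Appendix A.4.

### 3.4 Approximation rate under memory decay

**Theorem 3.6.** *Fix $n,d,\rho$. As $N\to\infty$,*
$$\rho^{(1+o(1))N^2/(2\nu_nd)}\le E(N)\le\rho^{(1-o(1))N^2/(2nd)} .$$
*For $n=1$ this gives $E(N)=\rho^{(1+o(1))N^2/(2d)}$. The upper bound also holds for $T=\infty$ if $f_t=f$ is independent of $t$ and $f(0,0)=0$.*

The construction (Appendix A.6) runs several staggered copies of the checkpoint scheme, which share one input buffer. For $n=d=1$, the worst-case rate is attained by a single time-invariant neuron.

**Proposition 3.7.** *Let $y_t=s_t=\rho\,|s_{t-1}-x_t|$, with $s_0=0$ and $x_t\in[0,1]$. At time $T_0=2+\sum_l(M_l+1)$, every cascade with profile $(m_1,\dots,m_L)$ has worst-case error at least*
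$$\tfrac12\,\rho^{T_0}\prod_{l=1}^L(2M_l+2)^{-2}.$$
*For $T=\infty$, the best error of SSMs with $N$ states on this target is $\rho^{(1/2+o(1))N^2}$. With a fixed number $L$ of recurrent layers, it is at least $\rho^{(L+o(1))N}$.*

The proof (Appendix A.7) shows that repeated folding implements a table lookup.

## 4 Numerical illustration

Take $n=d=1$ and $T=65{,}536$, and place $L$ layers of equal size above a clock. In each case below, (2) and (3) determine exactly the least layer size that approximates all of $\mathcal R(1,1,T)$. The entries are values of these formulas, not experiments.

| Recurrent layers $L$ | 1 | 4 | 24 | 96 | 362 |
|---|---|---|---|---|---|
| States per layer | 65,534 or 65,535 (within one) | 6,554 | 219 | 15 | 1 |

Over all architectures, Appendix A.5 gives $T\le1+N^*(N^*+3)/2$. Together with the last column, this yields $361\le N^*\le363$.

## 5 Related Work

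**State-space models.** The closest universality results are those of Wang and Xue [16] and Orvieto et al. [12]. From [12] we take the separate accounting of recurrent and position-wise width, and the use of one state as a clock.

The closest lower bound is due to Zubić et al. [17]. They prove that $L$ layers with $m$ states of $p$ bits each need $m^2p=\Omega(q/L^3)$ to compose $L+3$ functions on $q$ points. They also solve that task with one layer per function. We borrow three ideas from their work: presenting tables in consecutive blocks, summarizing the effect of a block on a linear layer, and advancing one layer per block. Their proof counts bits through pointer chasing [11], so it gives no bound for real states, where one coordinate can hold an entire finite table.

Song [14] proves matching state bounds for forecasting linear targets with algebraic memory. Our targets are nonlinear, and the gain comes from depth.

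**Recurrent neural networks.** Song et al. [13] bound the width of universal deep RNNs independently of $T$, while letting the depth, and hence the total state, grow. Lim et al. [10] evaluate smooth nonlinear recurrences by Newton iterations, each of which is a linear recurrence. Our construction needs neither smoothness nor a convergent iteration.

**Proof techniques.** Balancing checkpoints against stored segments is familiar from automatic differentiation [3, 5]. Lower bounds for real-valued messages go back to Abelson [1]. Topological obstructions for continuous encoders are used in [4, 15]. Here such an obstruction is iterated through the layers.

## 6 Discussion

The table compares state counts for fixed $n,d,\rho$.

| Model | Any accuracy at length $T$ | Contractive target, accuracy $\epsilon$, any $T$ |
|---|---|---|
| The nonlinear recurrence itself | $n$ | $n$ |
| Stored input or window [2, 7, 12] | $O(T)$ | $O(\log(1/\epsilon))$ |
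| SSM of fixed depth (this paper) | $\Theta(T)$ | $\Theta(\log(1/\epsilon))$ |
| SSM of optimal depth (this paper) | $\Theta(\sqrt T)$ | $\Theta(\sqrt{\log(1/\epsilon)})$ |

Both square roots have the same cause. A layer cannot apply a nonlinearity to its own state, so each new checkpoint must move up the stack. With $N$ states there is room for order $N$ checkpoints, and order $N$ inputs can be buffered between consecutive ones.

## 7 Conclusion

Layer-wise nonlinearity can replace recurrent nonlinearity with far less memory than is needed to store the input. For a target with a fixed number of hidden variables, order $\sqrt T$ states are sufficient and necessary. Under contraction, the same law holds with $T$ replaced by the effective memory length $\log(1/\epsilon)/\log(1/\rho)$. The leading constant for $n\ge2$ remains open.

## Appendix A: Proofs

### A.1 Classical tools

We use three published facts.

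- **(F1)** [9] If $\sigma$ is continuous and not a polynomial, the networks $e\mapsto C\sigma(Ae+b)$ are uniformly dense in the continuous vector-valued functions on any compact subset of Euclidean space.
- **(F2)** (Lebesgue's covering theorem [8]) If $[0,1]^{k'}$ is covered by finitely many closed sets, none of which meets two opposite faces, then some point lies in at least $k'+1$ of them.
- **(F3)** [8] A compact subset of $\mathbb R^k$ has finite closed covers of arbitrarily small mesh in which each point lies in at most $k+1$ sets.

The following is a standard consequence of the last two.

**Lemma A.1.** *If $k<k'$ and $\Psi:[0,1]^{k'}\to\mathbb R^k$ is continuous, then on some fiber of $\Psi$ some coordinate takes every value in $[0,1]$.*

*Proof.* Suppose not. For each $c$ in the image, choose $\gamma(c)\in[0,1]^{k'}$ such that $\Psi^{-1}(c)$ misses all the hyperplanes $\xi_i=\gamma_i(c)$. By compactness, $c$ has an open neighborhood $V_c$ whose preimage also misses them.

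By (F3) and the Lebesgue number lemma, the image has a finite closed cover of multiplicity at most $k+1$, each member of which lies in some $V_c$. Split the preimage of each member according to the signs of $\xi_i-\gamma_i(c)$. Its pieces are closed and disjoint, and none meets two opposite faces. Together, all pieces cover the cube with multiplicity at most $k+1\le k'$. This contradicts (F2). ∎

### A.2 Proof of Proposition 3.1

**Step 1: from registers to a cascade.** Fix $\theta\in(0,1)$. For a given register, let $\kappa(t)$ be the time of its last write up to time $t$. Define weights $w_t>0$ as follows.

- In case (a), set $\kappa(t)=0$ before the first write, and put $w_t=\lambda^t\theta^{-\kappa(t)}$.
- In case (b), extend the schedule periodically to all integers, take $\lambda=\theta$, and put $w_t=\theta^{t-\kappa(t)}$. These weights are periodic. A register that is never written is simply read as zero.

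In both cases, the ratio $\theta_t=\lambda w_{t-1}/w_t$ equals $1$ when there is no write, and is at most $\theta$ at a write.

Represent the register by a scalar state $z_t$, read as $\tilde r_t=z_t/w_t$. If the program writes $F_t(x_t,r^{<l}_{t-1})$ at time $t$, set
$$z_t=\lambda z_{t-1}+w_tF_t(x_t,\tilde r^{<l}_{t-1}).$$
Otherwise set $z_t=\lambda z_{t-1}$. This defines a cascade with $A_l=\lambda I$.

The reading is unchanged between writes, and at a write it satisfies $\tilde r_t=F_t(x_t,\tilde r^{<l}_{t-1})+\theta_t\tilde r_{t-1}$. It therefore differs from the last value written by at most $\theta/(1-\theta)$ times the supremum of the absolute values written.

Only finitely many functions $F_t$ occur, and each is bounded and uniformly continuous on bounded sets. Induction over the levels shows that the true contents $r$ are bounded and that $\tilde r\to r$ as $\theta\to0$, uniformly over inputs and times. Applying the output functions to $\tilde r$, we may fix $\theta$ so that the output error is below $\epsilon/2$. The states of the resulting cascade are bounded.

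**Step 2: the clock.** In case (a), use $c_t=\lambda c_{t-1}+1$, which determines $t$. In case (b), let $P\ge2$ be a period and let $Q$ be the planar rotation by $2\pi/P$. Use $c_t=Qc_{t-1}+(1,0)^\top$. Then $c_t=(I-Q^t)(I-Q)^{-1}(1,0)^\top$ is periodic and determines $t$ modulo $P$.

In both cases the clock takes finitely many values. Interpolating between them gives continuous maps with $\phi_{l,t}=\phi_l(c_t,\cdot)$ and $\psi_t=\psi(c_t,\cdot)$.

**Step 3: from the cascade to an SSM.** Put $e^l_t=(c_t,x_t,z^{\le l}_{t-1})$. We prove the following claim by induction on $l$. For every continuous $G$, there are stacks consisting of the clock and $l$ layers, with $W=\lambda I$ and ranks $m_1,\dots,m_l$, for which an affine function of the top activation $\sigma(v_t)$ approximates $G(e^l_t)$ uniformly and arbitrarily well.

It suffices to obtain $e^l_t$, with arbitrarily small error, as an affine function of the pair $(h_t,u_t)$ of the top layer. Indeed, $e^l_t$ is bounded, so (F1) supplies a network approximating $G$. That network is uniformly continuous on bounded sets, and its first affine map can be absorbed into $C,D,c$.

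For $l=0$ we have $(h_t,u_t)=e^0_t$. For $l\ge1$, the induction hypothesis provides affine functions $\tilde e_t,\tilde\phi_t$ of $u_t$ that lie within any given $\delta$ of $e^{l-1}_t$ and $\phi_l(e^{l-1}_t)$. Let
$$h_t=\lambda h_{t-1}+\tilde\phi_t .$$
Then $h_{t-1}=(h_t-\tilde\phi_t)/\lambda$ is affine in $(h_t,u_t)$ and lies within $\delta/(1-\lambda)$ of $z^l_{t-1}$. Together with $\tilde e_t$, it approximates $e^l_t$. This proves the claim.

Apply the claim with $l=L$ and $G=\psi$, and add a final affine layer with $W=0$. ∎

### A.3 Proof of Proposition 3.2

Put $t_0=1$ and $t_l=t_{l-1}+1+\lfloor(M_l-n)/d\rfloor$, so that (2) reads $T\le t_L$. Phase $l$ consists of the following writes, stopped at time $T$.

- At time $t_{l-1}$, write $s_{t_{l-1}}$ into $n$ registers of level $l$.
- At each time $t$ with $t_{l-1}<t<t_l$, copy $x_t$ into $d$ registers of levels at most $l$ that have not yet been used in this phase.

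There is enough room, because $d(t_l-t_{l-1}-1)\le M_l-n$. Copying $x_t$ is allowed on every level.

The first checkpoint $s_1$ and the first output depend only on $x_1$. For $t_{l-1}<t\le t_l$, the levels up to $l$ hold $s_{t_{l-1}}$ and $x_{t_{l-1}+1},\dots,x_{t-1}$ at time $t-1$. Hence $s_t$ and $y_t$ are continuous functions of these contents and $x_t$. The program can therefore output $y_t$, and for $l<L$ it can write $s_{t_l}$ on level $l+1$. ∎

### A.4 Proof of Proposition 3.3

We define the hard target for general $n$, since it is used again below.

**The target.** Let $\beta(u)=\max\{0,1-2|u|\}$. Let $\chi_1,\dots,\chi_n$ be a continuous nonnegative partition of unity on $[0,1]$ with $\chi_i(i/n)=1$. Write $s^{(i)}$ and $x^{(i)}$ for coordinates, and put
$$p(s,x)=\sum_i\chi_i(x^{(1)})\,s^{(i)} .$$
An input with $x^{(1)}=i/n$ thus selects coordinate $i$ of the state.

At time 1, all coordinates of $s$ are set to $x_1^{(1)}$. Rounds of sizes $q_1,\dots,q_J$ follow. In a round of size $q$, put $B=\lceil qn/d\rceil$ and perform three operations.

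1. **Select.** In one time step, set every coordinate of $s$ to $q\,p(s,x_t)$. If $n=1$, this uses no input and is merged into the next step.
2. **Read.** Label the first $qn$ scalar inputs of the next $B$ steps as $\xi_{j,i}$, for $1\le j\le q$ and $1\le i\le n$. At each of these steps, update
$$s^{(i)}\leftarrow s^{(i)}+\frac1{2B}\sum_j\xi_{j,i}\,\beta(s^{(i)}-j),$$
where the sum runs over the entries present in the current input.
3. **Decode.** At the end of the last reading step, replace each $s^{(i)}$ by $2B\operatorname{dist}(s^{(i)},\mathbb Z)$.

Suppose that the selected value is $p=j/q$. Then $s^{(i)}$ stays at $j$ until $\xi_{j,i}$ arrives, and moves to $j+\xi_{j,i}/(2B)\in[j,j+\tfrac12]$. All other bumps vanish on that interval. The round therefore ends with
$$s=(\xi_{j,1},\dots,\xi_{j,n}).\tag{4}$$

One step after the last round, at time
$$T_0=2+\sum_{k=1}^J\big(\lceil q_kn/d\rceil+\mathbf 1_{n>1}\big),\tag{5}$$
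the target outputs $p(s,x_t)$ clipped to $[0,1]$. All its other outputs are zero. It belongs to $\mathcal R(n,d,T)$ for every $T\ge T_0$.

**Hiding the state.** Fix a cascade. Call its first $l$ layers *blind at time $t$* if there is a set of input prefixes of length $t$ on which $z^{\le l}_t$ is constant, while one coordinate of $s_t$ takes every value in $[0,1]$.

This holds for $l=0$ at time 1. If all $L$ layers are blind at time $T_0-1$, append an input that selects that coordinate. The cascade then gives the same output on two inputs whose target outputs are $0$ and $1$, so its error is at least $1/2$.

**Lemma A.2.** *Suppose that the first $l$ layers are blind at the start of a round of size $q$. Let $l\le l'\le L$. Put $\Delta=M_{l'}-M_{l+1}$ if $l'>l$, and $\Delta=0$ otherwise. If*
$$M_{l'}+(q-1)\Delta<qn,$$
*then the first $l'$ layers are blind at the end of the round.*

*Proof.* Choose prefixes $\pi_1,\dots,\pi_q$ with the same $z^{\le l}$, such that the hidden coordinate equals $j/q$ after $\pi_j$. Continue each prefix with the input that selects this coordinate (if $n>1$), and then with a table $\xi\in[0,1]^{qn}$. Set unused input coordinates to zero. Let $Z_j(\xi)$ be the resulting state of layers $1,\dots,l'$. It is continuous in $\xi$.

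For a fixed $\xi$, layers $1,\dots,l$ follow the same trajectory during the round for all $j$. If $l'>l$, layer $l+1$ therefore receives the same forcing terms in (1) for all $j$. Its component of $Z_j(\xi)-Z_1(\xi)$ is a power of $A_{l+1}$ applied to the initial difference, and so does not depend on $\xi$.

Let $\Psi(\xi)$ consist of $Z_1(\xi)$ and the components of $Z_2(\xi),\dots,Z_q(\xi)$ in layers $l+2,\dots,l'$. By the previous paragraph, every $Z_j$ is constant on every fiber of $\Psi$.

The map $\Psi$ has $M_{l'}+(q-1)\Delta<qn$ components. Lemma A.1 gives a fiber on which some entry $\xi_{j,i}$ takes every value in $[0,1]$. Continue $\pi_j$ with the tables in this fiber. The state $Z_j$ is constant, while by (4) the coordinate $s^{(i)}$ takes every value in $[0,1]$. ∎

**Conclusion of the proof.** Take $n=1$, $J=L$ and $q_l=M_l+1$. By Lemma A.2 with $\Delta=0$, the first $l$ layers are blind after round $l$. Since $\lceil(M_l+1)/d\rceil=1+\lfloor M_l/d\rfloor$, condition (3) says exactly that $T\ge T_0$. ∎

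**Proof of Remark 3.5.** With input-dependent transitions, a round acts on the state of layer $l+1$ by an affine map. Its $m_{l+1}^2+m_{l+1}$ coefficients are continuous in $\xi$ and independent of $j$. Let $\Psi$ consist of these coefficients and the final state of the first $l$ layers. The same argument then works with $q_l=M_l+m_l^2+1$. Writing $N=M_L$, approximation of the whole class requires
$$T\le1+\sum_l\Big(1+\frac{M_l+m_l^2}{d}\Big)\le 1+N+\frac{N^2+N}{d}.$$
The last step uses $\sum_lM_{l-1}\le\sum_{i<l}m_im_l$. Hence $N\ge\sqrt{dT}-O(d)$. ∎

### A.5 Proof of Theorem 3.4

**Upper bounds.** Take $m_l=n$ for all $l$. The sum in (2) is at least $\max\{L,\ nL(L-1)/(2d)\}$, and the model has $nL+1$ states.

- The choice $L=\lceil\sqrt{2dT/n}\,\rceil+1$ gives $N^*\le\sqrt{2ndT}+2n+1$.
- The choice $L=T-1$ gives $N^*\le nT$.
- A single level that stores $x_1,\dots,x_{T-1}$ gives $N^*\le d(T-1)+1\le dT$, by Proposition 3.1(a).

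If $\mu=\sqrt{ndT}$, then $n\le dT$, so $1\le n\le\mu$ and the first bound is at most $5\mu$. Otherwise one of the other two bounds gives $N^*\le\mu$.

**One target for all profiles.** Let $N\ge1$, and put
$$r=\lfloor n/2\rfloor,\qquad a=r+1,\qquad J=\lceil N/a\rceil,\qquad K_k=N-(J-k)a\quad(0\le k\le J).$$
Then $K_0\le0<K_1$ and $a(n-r)=n\nu_n$. Use the target of Appendix A.4 with
$$q_k=1+\lfloor K_k/(n-r)\rfloor\qquad(1\le k\le J).$$

Consider any cascade with at most $N$ states. Put $l_0=0$, and for $k\ge1$ let $l_k$ be the largest $l$ with $M_l\le K_k$. In round $k$, apply Lemma A.2 with $l=l_{k-1}$ and $l'=l_k$. If $l'>l$, then $M_{l+1}\ge K_{k-1}+1$. Hence $\Delta\le r$ in all cases, and
$$M_{l'}+(q_k-1)\Delta\le K_k+q_kr<q_kn .$$
So the lemma applies in every round. Since $l_J=L$, the cascade has error at least $1/2$ at time $T_0$.

Next,
$$\sum_{k=1}^JK_k=J\Big(N+\frac a2\Big)-\frac{aJ^2}2\le\frac{(N+a/2)^2}{2a}.$$
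Substituting into (5) gives
$$T_0\le2+J\Big(2+\frac nd\Big)+\frac{(N+a/2)^2}{2\nu_nd}.\tag{6}$$
For $n=d=1$ we have $q_k=k+1$, so $T_0=2+N(N+3)/2$ exactly.

**Lower bounds.** We first note that
$$N^*\ge k':=\min\{n,d(T-1)\}\ge1.\tag{7}$$
To see this, let the target store the first $k'$ scalar inputs and output, at time $T$, the one selected by $x_T$. If a cascade has fewer than $k'$ states, apply Lemma A.1 to the map from these inputs to $z_{T-1}$, with all other inputs set to zero. The error is then at least $1/2$.

Now take $N=N^*$. We must have $T<T_0$. For fixed $n,d$, the right side of (6) is $(N+O(1))^2/(2\nu_nd)$. Thus $N^*\ge\sqrt{2\nu_ndT}-O(1)$.

It remains to show $N\ge\mu/16$. If $N<n$, then (7) gives $N\ge d(T-1)\ge dT/2$. If $N\ge n$, use $n/2\le a\le n$, $J\le3N/n$ and $\nu_n\ge n/4$ in (6):
$$T<2+\frac{6N}{n}+\frac{3N}{d}+\frac{9N^2}{2nd}\le\frac{8N}n+\frac{8N^2}{nd}.$$
One of the last two terms exceeds $T/2$. Hence $N>nT/16$ or $N>\sqrt{ndT}/4$. ∎

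### A.6 Proof of Theorem 3.6

**Lower bound.** Take the target of Appendix A.5, and let its last step write the output into every coordinate of $s_{T_0}$. As functions of $s$, the operations of a round have the following Lipschitz constants: $q$ for selecting, $1+1/B$ for each of the $B$ reading steps, and $2B$ for decoding. The first and last time steps are 1-Lipschitz.

The quantities $q$, $B$ and $J$ are all $O(N)$. The maps $f_t$ therefore have Lipschitz constants $\Lambda_t\ge1$ with $\prod_t\Lambda_t=e^{O(N\log N)}$. A round ends with $\|s\|\le B$, and its reading steps add at most $1/2$ in total. So all trajectories are bounded by some $S=O(N^2)$.

Put $\alpha_0=1/S$ and $\alpha_t=\alpha_{t-1}\rho/\Lambda_t$. Let $\tilde f_t(s,x)$ be $\alpha_tf_t(s/\alpha_{t-1},x)$, clipped coordinatewise to $[-1,1]$. This system is $\rho$-contractive, and its trajectory is $\alpha_ts_t$. Every SSM with at most $N$ states therefore has error at least
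$$\alpha_{T_0}/2=\rho^{T_0}e^{-O(N\log N)} .$$
Inequality (6) gives the claimed bound.

**Upper bound for $n\le d$.** Extend the target to $t\le0$ by $x_t=0$ and $s_t=0$. At these times take $f_t=0$, or keep $f_t=f$ in the time-invariant case. Extend each $f_t$ to all real arguments by clipping them.

Use $nL$ registers, each on its own level, numbered from the bottom. *Slot* $j$ consists of registers $(j-1)n+1,\dots,jn$. Put
$$R=\lceil\sqrt L\rceil,\qquad B_j=1+\Big\lfloor\frac{n\max\{j-R,0\}}d\Big\rfloor,\qquad t_j=\sum_{i\le j}B_i,\qquad P=\max\{B_L,\lceil t_L/R\rceil\},$$
with $t_0=0$. Note that $P\le t_L$.

For $\tau\in P\mathbb Z$, *run* $\tau$ is the trajectory $s^\tau_t$ of the target recurrence restarted from $s^\tau_\tau=0$. Contraction gives $\|s^\tau_t-s_t\|\le\rho^{t-\tau}$. We prescribe the register contents at time $t$ as follows.

- If $t_{j-1}\le t-\tau<t_j$ with $1\le j\le L$, then run $\tau$ *occupies* slot $j$, and the slot holds $s^\tau_{\tau+t_{j-1}}$.
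- The remaining *free* registers hold, from the bottom up, the scalar entries of $x_t,x_{t-1},x_{t-2},\dots$.

Different runs occupy different slots, because $P\ge B_j$ for all $j$. At most $\lceil t_L/P\rceil\le R$ slots are occupied at any time. All contents vanish at time 0.

Slots $1,\dots,j$ contain at least $n\max\{j-R,0\}\ge d(B_j-1)$ free registers, and so hold the latest $B_j-1$ inputs. Consequently:

> (∗) If run $\tau$ occupies slot $j$ at time $t$, then $s^\tau_t$ is a continuous function of the contents of slots $1,\dots,j$ at time $t$.

We check that a register program can pass from the contents at time $t-1$ to those at time $t$.

*Occupied slots.* A new run writes zero into slot 1. A run that stays in its slot keeps its contents. A run that moves from slot $j$ to slot $j+1$ writes $s^\tau_t=f_t(s^\tau_{t-1},x_t)$, which is allowed by (∗).

*Free registers.* Let $F_t(i)$ count the free registers among $1,\dots,i$ at time $t$. In one step, each occupied position either stays or moves up by exactly $n$, possibly leaving the top. Only positions in $(i-n,i]$ can leave $\{1,\dots,i\}$ in this way. Hence
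$$F_t(i)\le F_{t-1}(i)+n\le F_{t-1}(i)+d .$$
Suppose that $i$ is the $k$-th free register at time $t$. If $k\le d$, it receives an entry of $x_t$. Otherwise it needs the content of the $(k-d)$-th free register at time $t-1$. Since $F_{t-1}(i)\ge k-d$, that register is $i$ itself or lies below it. The value can therefore be kept or copied.

*Output.* At time $t-1$, some run has age in $[t_L-P,\,t_L-1]$, and so occupies a slot. By (∗), the program can output its value $s^\tau_t$, with error at most $\rho^{t_L-P}$.

We have $t_L=(1+o(1))nL^2/(2d)$ and $P=O(L^{3/2})$. Take $L=\lfloor(N-2)/n\rfloor$ and apply Proposition 3.1(a) to obtain the stated bound. If $f_t=f$, the program is periodic, and Proposition 3.1(b) covers $T=\infty$.

**Upper bound for $n>d$.** Group the inputs into consecutive blocks of $n$. The grouped system has input dimension $nd\ge n$ and contraction factor $\rho^n$. Add a bottom level of $(n-1)d$ registers to hold the unfinished block, and execute one step of the program above whenever a block is completed.

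At any time, (∗) gives the value of the oldest stored run at the end of the previous block. Continuing it through the unfinished block and $x_t$ gives the output, without increasing the error bound. The additional registers number $O(1)$, so the error is at most
$$(\rho^n)^{(1-o(1))N^2/(2n\cdot nd)}=\rho^{(1-o(1))N^2/(2nd)} .$$
The program is again periodic when $f_t=f$. ∎

### A.7 Proof of Proposition 3.7

The target state always lies in $[0,1]$. Put
$$B_l=M_l+1,\qquad t_l=1+\sum_{k\le l}B_k,\qquad\delta_l=\rho^{t_l}\prod_{k\le l}(2B_k)^{-2}.$$
We show by induction that there is a set of prefixes of length $t_l$ on which $z^{\le l}$ is constant, while $s$ takes every value in an interval of length $\delta_l$. For $l=0$, this holds because $s_1=\rho x_1$.

Suppose it holds for some $l<L$, with interval $[\alpha,\alpha+\delta_l]$. Put $B=B_{l+1}\ge2$ and $\kappa=\delta_l/B$. From this set choose prefixes $\pi_j$ with $s=\alpha+\kappa(j-\frac12)$, for $1\le j\le B$. Given $\omega\in[1,1+\frac1{2B}]^B$, append the inputs
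$$\alpha+\kappa\omega_1,\quad\rho\kappa\omega_2,\quad\dots,\quad\rho^{B-1}\kappa\omega_B .$$
They lie in $[0,1]$, because $\kappa\omega_i\le\delta_l$. After $i\ge1$ of these inputs, the state is $\rho^i\kappa p_i$, where
$$p_0=j-\tfrac12,\qquad p_i=|p_{i-1}-\omega_i| .$$

At $\omega=(1,\dots,1)$, the quantity $p_{i-1}-\omega_i$ is at least $\frac12$ for $i<j$, and equals $-\frac12$ for $i\ge j$. Elsewhere in the cube it changes by at most $i/(2B)\le\frac12$, so its sign never reverses. Put $\Omega_j=\omega_1+\dots+\omega_j$. Starting from $\pi_j$, we obtain $p_B=(-1)^{B-j}G_j(\omega)$, where
$$G_j(\omega)=\Omega_j-j+\tfrac12+\sum_{i>j}(-1)^{i-j}\omega_i .$$
These functions satisfy
$$G_j+G_{j+1}=2\Omega_j-2j\quad(j<B),\qquad G_B=\Omega_B-B+\tfrac12 .$$
Since $\omega_j=\Omega_j-\Omega_{j-1}$, the affine map $G=(G_1,\dots,G_B)$ is invertible, and its inverse is 2-Lipschitz. The image of the $\omega$-cube therefore contains a cube of side $1/(4B)$.

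On this smaller cube, consider the final state $z^{\le l+1}$ obtained from $\pi_1$. It has $B-1$ components. Lemma A.1 gives a fiber on which some coordinate $G_j$ fills an interval of length $1/(4B)$. As in Lemma A.2, the state $z^{\le l+1}$ obtained from $\pi_j$ differs from that obtained from $\pi_1$ by a constant, so it is also constant on this fiber. Meanwhile $s$ fills an interval of length $\rho^B\kappa/(4B)=\delta_{l+1}$. This completes the induction.

After time $t_L$, append the input $0$. The cascade's output is constant, while the target fills an interval of length $\rho\delta_L$. The error at time $T_0=t_L+1$ is therefore at least $\rho\delta_L/2$, as claimed.

With at most $N$ states, the $M_l$ are distinct integers in $[1,N]$. Hence $T_0\le2+N(N+3)/2$, and the product is at least $(2N+2)^{-2N}$. The matching upper bound is Theorem 3.6 for $f(s,x)=\rho\min\{1,|s-x|\}$, which has the same trajectories. For fixed $L$, we have $T_0\le2+L(N+1)$, and the product is at least $(2N+2)^{-2L}$. ∎

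## Appendix B: Limitations

The resource we optimize is the number of real recurrent states. The position-wise widths and the weights depend on the target, on $\epsilon$ and possibly on $T$, and we do not bound them. Emulating overwrites requires a large dynamic range, so the upper bounds do not imply a saving in bits, and they say nothing about training.

For $n\ge2$, the leading constants in Theorem 3.4 differ by a factor of at most 2, and the exponents in Theorem 3.6 by a factor of at most 4.

All our finite-length constructions are strictly stable. The construction for $T=\infty$ uses a clock with two eigenvalues on the unit circle. We do not know whether a strictly stable model can attain the error $e^{-\Theta(N^2)}$ on infinite sequences.
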